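# The Approximability of Temperature Maximization on Nonlinear Anisotropic Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing $K$ heat sources to maximize the temperature of a network is a model for segmentation and ranking. Under linear diffusion the temperature is submodular, so greedy placement has ratio $1-1/e$. The diffusions that adapt to image edges, however, are nonlinear. To every continuous, positive flux law $\varphi$ satisfying mild regularity conditions, we attach a number $R(\varphi)\in[1,\infty]$ defined by a one-dimensional inequality. We prove that $R$ is exactly the worst-case factor separating the temperature from a submodular function. Greedy placement on the linearized network has ratio $(1-1/e)/R$. Under the Small-Set Expansion Hypothesis, the ratio $1/R+\varepsilon$ is NP-hard on general networks with vertex-dependent dissipation. The number $R$ is finite exactly when $\varphi(s)=cs+O(s^2)$ with $c>0$. For the Perona–Malik law with contrast $\kappa$, it equals $(1+\kappa^{-2})e^{1/(2\kappa^2)}$. When $R$ is infinite, as for the $p$-Laplacian with $p\ne2$, the temperature on such networks can approximate any monotone set function, and every constant ratio is NP-hard.

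## 1. Introduction

Kim, Xing, Fei-Fei and Kanade [9] cast segmentation as the placement of $K$ heat sources that make a diffusing system as warm as possible. They proved that the temperature is a submodular function of the source set. This result underlies their CoSand algorithm, which they proposed to extend to other tasks, including edge-preserving smoothing.

Their theorem requires the flux across an edge to be proportional to the temperature difference $s$. Edge-preserving diffusion is usually designed to violate this requirement. In the model of Perona and Malik [14], the flux is $\varphi(s)=s/(1+s^2/\kappa^2)$, so conductance falls where the contrast is high. Other models use robust or power laws. It is therefore natural to ask: *for which flux laws can heat sources be placed with a guarantee, and how good can the guarantee be?*

We answer this question for general networks. Submodularity holds only for the linear law, but constant-factor approximation is possible for a much larger class, whose boundary is sharp. For example, the law $s+s^\alpha$ (for $s\ge0$) admits a constant ratio when $\alpha\ge2$. It admits none when $1<\alpha<2$, unless P = NP. Inside the class, one algorithm is nearly optimal for all laws at once, assuming the Small-Set Expansion Hypothesis (SSEH). That algorithm discards the nonlinearity and runs the greedy method of [9].

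### 1.1. Relations to Previous Work

**Submodular optimization:** Source placement under linear dynamics is also studied as opinion maximization and leader selection [4, 20], where submodularity again gives the greedy bound of [13]. The survey [2] lists the extension of submodular methods to nonlinear network dynamics as an open direction. We know of no earlier approximation guarantee or lower bound for temperature maximization under a nonlinear flux law. Optimizing a submodular surrogate is a familiar strategy [6, 11]. Our task is to find a surrogate whose error is independent of the network, and to show that this error is unavoidable.

**Influence maximization:** The closest classification concerns threshold cascades [8]. Submodular local rules give a submodular objective [12]. Schoenebeck and Tao [18] proved polynomial-factor hardness for every fixed *2-quasi-submodular* rule, however small its violation of submodularity. Diffusion behaves differently: its achievable ratio degrades gradually. A cascade also turns a small signal into a full activation, whereas a passive network cannot raise any temperature above that of its sources.

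| Work | Dynamics | Algorithm | Hardness |
|---|---|---|---|
| Ours | Regular flux laws | $(1-1/e)/R$ | $1/R+\varepsilon$, under SSEH |
| Ours | All other flux laws | none | Every constant |
| [9] | Linear flux | $1-1/e$ | none |
| [12] | Submodular cascades | $1-1/e-\varepsilon$ | none |
| [18] | 2-quasi-submodular cascades | none | Polynomial factor |

Table 1. Results proved in this and related work. Flux laws and regularity are defined in Section 2.1.

**Nonlinear diffusion:** See [19] for its use in image processing. Our change of temperature scale generalizes the exponential substitution of Cole and Hopf [5]. In the half-plane, $p$-harmonic measure is known not to be subadditive for $p\neq2$ [10], which is a continuous precursor of our universality theorem. Resistor networks are universal approximators when they also contain diodes and amplifiers [17]. Ours contain a single prescribed passive nonlinearity.

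### 1.2. Summary of Contributions

(1) We identify a number $R(\varphi)$ that measures exactly how far the temperature can be from submodular, and we evaluate it for both Perona–Malik laws.

(2) We show that linearized greedy placement has ratio $(1-1/e)/R$. Under SSEH, this is optimal up to the factor $e/(e-1)$ for every regular law.

(3) We prove that every irregular law can simulate all monotone set functions. Hence, if P ≠ NP, a constant ratio is achievable if and only if the law is linear up to a quadratic error.

## 2. Submodularity and Nonlinear Diffusion

### 2.1. Optimization on Nonlinear Diffusion

A **flux law** is an odd continuous function $\varphi:[-1,1]\to\mathbb R$ that is positive and locally Lipschitz on $(0,1]$, and is convex or concave on some interval $[0,\rho]$ with $\rho>0$. It need not be monotone. Its *diffusivity* is $g(s)=\varphi(s)/s$.

After shrinking $\rho$, the law is strictly increasing on $[-\rho,\rho]$. The limit $c=g(0+)\in[0,\infty]$ exists. If $0<c<\infty$, we absorb $c$ into the conductances and assume $c=1$. The difference quotients of $\varphi$ then tend to $1$ near zero, so $\varphi$ is Lipschitz on $[-1,1]$. We call the law **regular** if $\varphi(s)=s+O(s^2)$, and **irregular** otherwise.

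A **network** is a finite set $V$ with conductances $d_{xy}=d_{yx}\ge0$ and dissipations $z_x>0$. Given sources $S\subseteq V$, the temperature is held at $1$ on $S$. Elsewhere it starts at $0$ and obeys

$$\dot u_x=\sum_y d_{xy}\,\varphi(u_y-u_x)-z_xu_x. \tag{1}$$

By the temperature at time $t=\infty$ we mean a steady state in $[0,1]^V$. The vector field points into this cube, so solutions and steady states exist in it by the theorems of Peano and Brouwer. They may fail to be unique. All our results hold for every choice among them.

Put $U(S)=\sum_xu_x$. *Temperature maximization* asks, for a network with rational coefficients and an integer $K$, for a set $|S|\le K$ maximizing the steady-state value of $U(S)$. The law is fixed and is not part of the input.

Let $h$ and $H(S)=\sum_xh_x$ be the corresponding quantities for the linear law on the same network. The linear steady-state problem is Eq. (4) of [9].

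A **gauge** for $\varphi$ is a pair of functions $\psi:[0,1]\to[0,1]$ and $\mu:[0,1]\to(0,\infty)$, with $\psi(0)=0$ and $\psi(1)=1$, such that

$$\psi(b)-\psi(a)\le\mu(a)\min\{\,b-a,\ \varphi(b-a)\,\}\qquad\text{for all }a,b\in[0,1]. \tag{2}$$

Thus $\psi$ is a concave, increasing, Lipschitz change of temperature scale. Its slope $\mu$ is nonincreasing, and $\mu(1)\le1\le\mu(0)$. Define

$$R=R(\varphi)=\inf\frac{\mu(0)}{\mu(1)},$$

where the infimum is over all gauges and is $\infty$ if there is none.

**Theorem 1 (Distance from Submodularity).** *For every flux law, the following hold.*

- **(T1)** *$R<\infty$ if and only if the law is regular, and $R=1$ if and only if it is linear.*
- **(T2)** *If $R<\infty$, there are constants $m,M>0$ with $M/m=R$ such that $mu_x\le h_x\le Mu_x$ for every network, source set, vertex and time $t\in[0,\infty]$. In particular, the submodular function $H/m$ lies between $U$ and $RU$.*
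- **(T3)** *For every $R'<R$, there is a network on which no submodular function lies between the steady-state functions $U$ and $R'U$.*

Consequently, only the linear law has a submodular temperature on all networks.

**Theorem 2 (Approximability).** *For every flux law, the following hold.*

- **(A1)** *If the law is regular, then at any fixed time $t\in[0,\infty]$ the greedy set $S_G$ for $H$ satisfies*
$$U(S_G)\ge\frac{1-1/e}{R}\max_{|S|\le K}U(S).$$
*At steady state, $S_G$ is computable in polynomial time.*
- **(A2)** *Under SSEH, achieving the ratio $1/R+\varepsilon$ is NP-hard for every $\varepsilon>0$.*
- **(A3)** *If the law is irregular, achieving any positive constant ratio is NP-hard.*
- **(A4)** *There are absolute constants $c_0,\kappa_0>0$ such that, for the law $s/(1+s^2/\kappa^2)$ with $\kappa\le\kappa_0$, achieving the ratio $R^{-c_0}$ is NP-hard.*

**Theorem 3 (Universality).** *Let the law be irregular. Let $X$ be a finite set, let $f:2^X\to\mathbb R$ be nondecreasing with $f(\emptyset)=0$, and let $\varepsilon>0$. Then there are a network on a set $V\supseteq X$ and a number $Z>0$ such that, at steady state, $|U(S)/Z-f(S)|\le\varepsilon$ for all $S\subseteq X$.*

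We prove (T1), (T2) and (A1) next. The other statements are proved in Section 4, using the constructions of Section 3.

### 2.2. The Greedy Guarantee

*Proof of (T1).* Apply (2) to the pair $a,a+s$ in both orders. This gives

$$\mu(a+s)\max\{s,\varphi(s)\}\le\psi(a+s)-\psi(a)\le\mu(a)\min\{s,\varphi(s)\}.$$

Hence $|\log g(s)|\le\log\big(\mu(a)/\mu(a+s)\big)$. Summing over $a=0,s,\dots,(\lfloor1/s\rfloor-1)s$ and taking the infimum over gauges yields

$$|\log g(s)|\le2s\log R\qquad(0<s\le1).$$

So $R<\infty$ forces regularity, and $R=1$ forces linearity. For the linear law, $\psi(a)=a$ with $\mu=1$ is a gauge.

Conversely, a regular law satisfies $\max\{g(s),1/g(s)\}\le1+\lambda s/2$ on $(0,1]$ for some $\lambda>0$. For $s\ge0$ we have

$$\frac{1-e^{-\lambda s}}\lambda\le\frac{s}{1+\lambda s/2},\qquad\frac{e^{\lambda s}-1}\lambda\ge s(1+\lambda s/2).$$

Therefore $(1-e^{-\lambda s})/\lambda\le\min\{s,\varphi(s)\}$ on $[-1,1]$. It follows that $\psi(a)=(1-e^{-\lambda a})/(1-e^{-\lambda})$, with $\mu=\psi'$, is a gauge. Thus $R\le e^\lambda$. ∎

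*Proof of (T2).* Fix a gauge and put $v_x=\psi(u_x)$. This is a Lipschitz function of time. By (2), the function $\psi(u_x(t))-\mu(u_x(t_0))u_x(t)$ is maximal at $t=t_0$. Hence $\dot v_x=\mu(u_x)\dot u_x$ at almost every time.

Apply (2) with $a=u_x$, first to $b=u_y$ and then to $b=0$. For $x\notin S$, we obtain

$$\dot v_x=\mu(u_x)\Big[\sum_yd_{xy}\varphi(u_y-u_x)-z_xu_x\Big]\ge\sum_yd_{xy}(v_y-v_x)-z_xv_x.$$

Next put $w_x=1-\psi(1-u_x)$. Applying (2) with $a=1-u_x$ gives

$$w_y-w_x\ge\mu(1-u_x)\varphi(u_y-u_x),\qquad w_x\le\mu(1-u_x)u_x.$$

Since $\dot w_x=\mu(1-u_x)\dot u_x$, it follows that

$$\dot w_x\le\sum_yd_{xy}(w_y-w_x)-z_xw_x.$$

Both $v$ and $w$ have the same source values and initial values as $h$. The comparison principle for the linear equation gives $w\le h\le v$. For steady states, the same calculation applies with all time derivatives equal to zero. Using (2) at $a=1$ and $a=0$,

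$$\mu(1)u_x\le w_x\le h_x\le v_x\le\mu(0)u_x.$$

Choose gauges with $\mu(0)/\mu(1)\to R$. As $\mu(1)\le1\le\mu(0)$, along a subsequence these slopes converge to positive constants $m$ and $M$ with $M/m=R$.

Finally, $H$ is nondecreasing and submodular with $H(\emptyset)=0$ [9, Theorem 1]. Indeed, $h_x$ is the probability that a walk from $x$, with jump rates $d$ and killing rates $z$, reaches $S$ by time $t$. ∎

*Proof of (A1).* By [13], $H(S_G)\ge(1-1/e)H(S)$ whenever $|S|\le K$. Hence

$$U(S_G)\ge\frac{H(S_G)}M\ge(1-1/e)\frac mM\,U(S).$$

At steady state, each evaluation of $H$ is the solution of a rational linear system. ∎

Because (T2) is pointwise, the guarantee also holds for nonnegative vertex weights and for a restricted set of candidate sources.

### 2.2.1. Examples: Edge-Stopping Laws

**Proposition 1 (Closed Form).** *Suppose that a flux law satisfies $1/g(s)=1+s^2q(s)$, where $q$ is continuous, nonnegative and nondecreasing on $[0,1]$. Then*

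$$R=\big(1+q(1)\big)\exp\int_0^1x\,q(x)\,dx.$$

*Proof.* Let $w(s)=s\exp\int_0^sxq(x)\,dx$. Then $w'=w/\varphi$ on $(0,1]$, $w'(0)=1$, and $w$ is convex. The asserted value is $w'(1)$.

For the upper bound, take $\psi(a)=1-w(1-a)/w(1)$ and $\mu=\psi'$. Since $g\le1$, the case $b\le a$ of (2) follows from concavity. For $b>a$, put $s=1-a$ and $r=b-a$. We need

$$\frac{w(s-r)}{w(s)}\ge1-\frac{\varphi(r)}{\varphi(s)}.$$

The left side is at least $(1-r/s)e^{-srq(s)}$. Since $q(r)\le q(s)$, the right side is at most

$$\Big(1-\frac rs\Big)\frac{1-srq(s)}{1+r^2q(s)}\le\Big(1-\frac rs\Big)e^{-srq(s)}.$$

Thus $R\le w'(1)$.

For the lower bound, take any gauge and put $W(s)=1-\psi(1-s)$. Then $W'(s)=\mu(1-s)$ almost everywhere. Taking $b=1$ in (2) gives $W(s)\le\mu(1-s)\varphi(s)$, so $W/w$ is nondecreasing on $(0,1]$. Since $W(s)\ge\mu(1)s$, letting $s\to0$ shows that $\mu(1)\le1/w(1)$. Also $1=W(1)\le\mu(0)\varphi(1)$. Hence $\mu(0)/\mu(1)\ge w(1)/\varphi(1)=w'(1)$. ∎

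| Law | Diffusivity $g(s)$, $s>0$ | $R$ |
|---|---|---|
| Perona–Malik, rational | $(1+s^2/\kappa^2)^{-1}$ | $(1+\kappa^{-2})e^{1/(2\kappa^2)}$ |
| Perona–Malik, exponential | $e^{-s^2/\kappa^2}$ | $\exp\big(\kappa^{-2}+\int_0^1(e^{x^2/\kappa^2}-1)\,dx/x\big)$ |
| Charbonnier | $(1+s^2/\kappa^2)^{-1/2}$ | at most $e^{2/\kappa}$ |
| Huber | $\min\{1,\kappa/s\}$ | at most $e^{2/\kappa}$ |
| Perturbed linear, $1<\alpha<2$ | $1+s^{\alpha-1}$ | $\infty$ |
| $p$-Laplacian, $1<p\ne2$ | $s^{p-2}$ | $\infty$ |

Table 2. Values obtained from Proposition 1 and the proof of (T1).

For the rational Perona–Malik law with $\kappa=1$, we get $R=2\sqrt e$. Greedy placement then guarantees the ratio $0.19$, while $0.31$ is NP-hard under SSEH.

## 3. Computation with Diffusion Networks

In this section we determine what small networks can compute at steady state.

### 3.1. Devices

A **device** is a network, with zero dissipations allowed, that has $k$ input vertices and an output vertex. Given input temperatures in $[0,1]$, a **state** extends them to a vector in $[0,1]^V$ for which the right side of (1) vanishes at every non-input vertex. States always exist.

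When inputs and coefficients converge, every limit of states is a state. By compactness, a strict inequality between continuous quantities that holds in all states therefore persists under small changes of inputs and coefficients. We call this property *stability*.

Let $\Omega$ be a finite set of scenarios, and let $P=\{p^1,\dots,p^k\}\subset[0,1]^\Omega$. A vector $v\in[0,1]^\Omega$ is **attainable** from $P$ if, for each $\eta>0$, some device has the following property. For every $\omega\in\Omega$, every state with inputs $p^1_\omega,\dots,p^k_\omega$ has output at distance less than $\eta$ from $v_\omega$.

Write $\langle P\rangle$ for the set of attainable vectors. Operations on vectors are always coordinatewise.

**Lemma 1.** *The set $C=\langle P\rangle$ is closed and convex, and it contains $P$ and $0$. Moreover, $\langle Q\rangle\subseteq C$ for every finite $Q\subset C$.*

*Proof.* Closedness is immediate. An input vertex attains its own vector, and an isolated dissipating vertex attains $0$.

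Let $v\in\langle Q\rangle$, and let $E$ be a device for $v$ with error less than $\eta$. By stability, $E$ keeps this error bound when its inputs change by less than some $\eta'>0$. For each $q\in Q$, take a device $D_q$ that attains $q$ from $P$ with error less than $\eta'$. Let these devices share their inputs, and use their outputs as the inputs of $E$. Multiply all coefficients of $E$ by $\sigma>0$.

This scaling does not affect the equations at the non-input vertices of $E$. As $\sigma\to0$, every limit of states of the combined device restricts to a state of each $D_q$. So for small $\sigma$, the inputs of $E$ have error less than $\eta'$, and its output has error less than $\eta$. Thus $v\in C$.

For convexity, join two inputs by a path of $2n$ unit edges without dissipation. All edges carry the same flux, so all temperature drops have the same sign. One drop has size at most $1/(2n)$. For large $n$, the common flux is therefore smaller in size than $\min_{[\rho,1]}\varphi$. All drops then lie in $[-\rho,\rho]$, where $\varphi$ is injective, so they are equal. The middle vertex computes the average of the inputs. A closed set that contains its midpoints is convex. ∎

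We call a function $F:\{0,1\}^k\to[0,1]$ attainable if it lies in $\langle a_1,\dots,a_k\rangle$, where $\Omega=\{0,1\}^k$ and the $a_i$ are the coordinate functions. Such a function has $F(0)=0$, because the zero vector is a state for zero inputs. We write $e_i$ for the unit vectors and $\mathbf1$ for the all-ones vector.

### 3.2. Regular Laws: Attaining the Factor R

**Proposition 2 (Cooperation of Sources).** *Let the law be regular and let $0<R'<R$. For some $k$, there is an attainable function $F$ with*

$$F(\mathbf1)>R'\sum_{i=1}^kF(e_i).$$

The proof shows that the extreme behavior of two-input devices is itself a gauge. It then joins the weakest and the strongest of these devices.

*Proof.* **A weak link.** Join a vertex without dissipation to inputs $p$ and $q$, with conductances $1$ and $\varepsilon$. Its temperature $p+x$ lies between $p$ and $q$ and solves

$$\varphi(x)=\varepsilon\varphi(s-x),\qquad s=q-p.$$

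For small $\varepsilon$, every solution $x$ lies in an interval around zero on which the difference quotients of $\varphi$ exceed $1/2$. Since $\varphi$ is Lipschitz, the solution is unique for all sufficiently small $\varepsilon$. Call it $\tau_\varepsilon(s)$.

The function $\tau_\varepsilon$ is continuous and odd, and $\tau_\varepsilon(s)$ lies strictly between $0$ and $s$ when $s\ne0$. Because $g(0+)=1$,

$$\tau_\varepsilon'(0)=\frac\varepsilon{1+\varepsilon},\qquad\frac{\tau_\varepsilon(s)}\varepsilon\to\varphi(s)\quad\text{uniformly as }\varepsilon\to0. \tag{3}$$

Let $\mathcal F$ be the smallest family of functions on $[-1,1]$ that contains $0$ and the identity, and is closed under convex combinations and under the operations

$$(f_1,f_2)\mapsto f_1+\tau_\varepsilon(f_2-f_1)$$

for these small $\varepsilon$. Induction gives the following facts for $f\in\mathcal F$.

- The function $f$ is continuous, odd and differentiable at $0$, and $f(s)$ lies between $0$ and $s$.
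- If $f\not\equiv0$, then $f(1)>0$ and $f'(0)>0$.
- The function $\mathrm{id}-f$ belongs to $\mathcal F$.
- If $p$ and $q$ are attainable, so is $p+f(q-p)$. This uses Lemma 1.

**The extreme devices define a gauge.** Let $m_*$ and $M_*$ be the infimum and supremum of $f'(0)/f(1)$ over nonzero $f\in\mathcal F$. We claim that $M_*/m_*\ge R$. We may assume $m_*>0$ and $M_*<\infty$.

Let $\Gamma\subseteq[0,1]^2$ be the closure of $\{(f(1),f'(0)):f\in\mathcal F\}$. It is convex, contains $(0,0)$ and $(1,1)$, and is invariant under $(a,y)\mapsto(1-a,1-y)$. Its upper boundary

$$\psi(a)=\max\{y:(a,y)\in\Gamma\}$$

is concave. On $\Gamma$ we have $m_*a\le y\le M_*a$. Together with the symmetry, this gives

$$\psi(a)\le M_*a,\qquad1-\psi(a)\ge m_*(1-a).$$

Hence $\psi(0)=0$ and $\psi(1)=1$. Moreover, $\mu(0)=M_*$ and $\mu(1)=m_*$ are slopes of supporting lines of $\psi$ at the endpoints. For $0<a<1$, let $\mu(a)$ be the slope of any supporting line at $a$. Then $\mu(a)\ge m_*>0$.

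By (3), the definition of $\mathcal F$ and continuity, $\Gamma$ contains the point

$$\Big(a+\tau_\varepsilon(b-a),\ \ \psi(a)+\frac\varepsilon{1+\varepsilon}\big(\psi(b)-\psi(a)\big)\Big)$$

for all $a,b\in[0,1]$. This point lies on or below the supporting line at $a$. Therefore

$$\frac\varepsilon{1+\varepsilon}\big(\psi(b)-\psi(a)\big)\le\mu(a)\tau_\varepsilon(b-a).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $\psi(b)-\psi(a)\le\mu(a)\varphi(b-a)$. So $(\psi,\mu)$ is a gauge, which proves the claim.

**Joining the extremes.** Choose nonzero $f_1,f_2\in\mathcal F$ with

$$\frac{f_1'(0)}{f_1(1)}\cdot\frac{f_2(1)}{f_2'(0)}>R'.$$

Define functions of $a\in\{0,1\}^k$ by

$$r_0=\frac1k\sum_ia_i,\qquad r_{j+1}=\frac1k\sum_i\big(r_j+f_1(a_i-r_j)\big),\qquad F=f_2(r_n).$$

All are attainable. At $a=\mathbf1$, every $r_j$ equals $1$, so $F(\mathbf1)=f_2(1)$. At $a=e_i$, we have $r_0=1/k$ and

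$$r_{j+1}=r_j+\frac1kf_1(1-r_j)-\Big(1-\frac1k\Big)f_1(r_j).$$

For fixed $j$, it follows that $kr_j\to\ell_j$ as $k\to\infty$, where

$$\ell_0=1,\qquad\ell_{j+1}=\ell_j+f_1(1)-f_1'(0)\ell_j.$$

Since $0<f_1'(0)\le1$, the numbers $\ell_j$ converge to $f_1(1)/f_1'(0)$. Finally, $\sum_iF(e_i)\to f_2'(0)\ell_n$ as $k\to\infty$. Taking $n$ large and then $k$ large proves the proposition. ∎

### 3.3. Irregular Laws: Attaining the Median

**Proposition 3 (Median).** *If the law is irregular, every set $C=\langle P\rangle$ contains the coordinatewise median of any three of its elements.*

The link between medians and constraints on two coordinates is the idea behind the Baker–Pixley theorem [1]. The last part of the proof uses Hyers' method for approximately additive maps [7], in the contracting form of [3].

*Proof.* We assume that the median $y$ of three points of $C$ lies outside $C$, and deduce that the law is regular.

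**The nonlinear mean.** Suppose the entries of $\alpha\in\mathbb R^k$ differ by at most $\rho$. Let $T(\alpha)$ be the unique $x\in[\min\alpha,\max\alpha]$ with

$$\sum_i\varphi(\alpha_i-x)=0.$$

The map $T$ is symmetric, odd and monotone, and it commutes with adding a constant. It is therefore $1$-Lipschitz in the maximum norm $\|\cdot\|$.

A star with unit edges and no dissipation computes $T$. By Lemma 1, $C$ is closed under $T$ applied to any number of points with pairwise $\|\cdot\|$-distances at most $\rho$.

Choose $0<\varepsilon\le\rho/4$ so small that $y$ lies outside $B=C+[-\varepsilon,\varepsilon]^\Omega$. This is a convex body with nonempty interior. By the Lipschitz property, $B$ is closed under $T$ applied to points with pairwise distances at most $\rho/2$.

**A separating hyperplane with an inner ball.** Let $B$ contain the Euclidean ball of radius $r_0>0$ about a point $o$. The segment from $o$ to $y$ meets the boundary of $B$ at a point $b_0$. Write $y-b_0=\lambda(b_0-o)$ with $\lambda>0$.

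Take an interior point $x$ near $b_0$, and let $b$ be a boundary point nearest to $x$. Put $r_1=|b-x|$ and $\nu=(b-x)/r_1$. The ball of radius $r_1$ about $x$ lies in $B$ and touches the boundary at $b$. So $\nu$ is an outer unit normal of $B$ at $b$, and $\nu\cdot(b-o)\ge r_0$. As $x\to b_0$, we have $b\to b_0$. We can therefore fix $x$ so that

$$\nu\cdot y>\nu\cdot b=\max_{v\in B}\nu\cdot v. \tag{4}$$

The vector $\nu$ has at least three nonzero coordinates. To see this, note that for each $j$, at least two of the three points $v$ with median $y$ satisfy $\nu_jv_j\ge\nu_jy_j$. If $\nu$ had at most two nonzero coordinates, one of these points would satisfy $\nu\cdot v\ge\nu\cdot y$, contrary to (4). Label three nonzero coordinates $\nu_1,\nu_2,\nu_3$.

**The mean is almost additive.** Let $v^1,\dots,v^k$ be orthogonal to $\nu$, with $|v^i|\le r\le\min\{r_1,\rho/4\}$. The points

$$b+v^i-\frac{r^2}{r_1}\nu$$

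lie in the inner ball. Their image under $T$ thus lies in $B$, which gives $\nu\cdot T(v^1,\dots,v^k)\le r^2/r_1$. By oddness,

$$|\nu\cdot T(v^1,\dots,v^k)|\le r^2/r_1. \tag{5}$$

Given $\alpha,\beta\in\mathbb R^k$, apply (5) to

$$v^i=\big(\alpha_i/\nu_1,\ \beta_i/\nu_2,\ -(\alpha_i+\beta_i)/\nu_3,\ 0,\dots,0\big).$$

With $T_j(\alpha)=\nu_jT(\alpha/\nu_j)$, we obtain, for small $\alpha$ and $\beta$,

$$T_1(\alpha)+T_2(\beta)-T_3(\alpha+\beta)=O\big((\|\alpha\|+\|\beta\|)^2\big).$$

The cases $\beta=0$ and $\alpha=0$ allow us to replace $T_1$ and $T_2$ by $T_3$. After rescaling, there are constants $A$ and $s_0\in(0,\rho/4]$, **independent of $k$**, such that

$$|T(\alpha+\beta)-T(\alpha)-T(\beta)|\le A(\|\alpha\|+\|\beta\|)^2\qquad(\|\alpha\|,\|\beta\|\le s_0). \tag{6}$$

**The law is regular.** For $\|\alpha\|\le s_0$, (6) gives

$$\big|2^{j+1}T(2^{-j-1}\alpha)-2^jT(2^{-j}\alpha)\big|\le A\|\alpha\|^22^{-j}.$$

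Hence $L(\alpha)=\lim_j2^jT(2^{-j}\alpha)$ exists for every $\alpha\in\mathbb R^k$, and

$$|T(\alpha)-L(\alpha)|\le2A\|\alpha\|^2\qquad(\|\alpha\|\le s_0).$$

By (6), $L$ is additive. It is also Lipschitz and symmetric, with $L(\mathbf1)=1$. So $L$ is the arithmetic mean.

Take $s/2\le s'\le s\le s_0$ such that $\theta=\varphi(s')/(\varphi(s)+\varphi(s'))$ is rational. For a suitable $k$, let a fraction $\theta$ of the entries of $\alpha$ equal $s$, and let the rest equal $-s'$. Then $T(\alpha)=0$, so $|\theta s-(1-\theta)s'|\le2As^2$. This implies

$$\Big|\frac{g(s')}{g(s)}-1\Big|\le8As.$$

The admissible values of $s'$ are dense, since $\varphi$ is continuous and strictly increasing here. The bound therefore holds at $s'=s/2$.

Summing the logarithms of these ratios over $s,s/2,s/4,\dots$ shows that $c=g(0+)$ is positive and finite, and that $g(s)=c+O(s)$. Thus the law is regular. ∎

**Corollary 1.** *If the law is irregular, then $F/k$ is attainable for every nondecreasing $F:\{0,1\}^k\to[0,1]$ with $F(0)=0$.*

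*Proof.* Minima of attainable functions are attainable, since $\min\{F_1,F_2\}=\operatorname{med}(F_1,F_2,0)$. Put $\bar a=\frac1k\sum_ia_i$. If $F_1,F_2\le\bar a$, then $\max\{F_1,F_2\}=\operatorname{med}(F_1,F_2,\bar a)$. Now write

$$\frac{F(a)}k=\max_{\emptyset\ne I\subseteq\{1,\dots,k\}}\ \frac{F(\mathbf1_I)}k\,\min_{i\in I}a_i.$$

Each term is attainable by convexity and is at most $\bar a$. ∎

In particular, $a_1a_2/2$ is attainable. So the conclusion of Proposition 2 also holds for irregular laws, with every finite $R'$.

## 4. Lower Bounds

### 4.1. From Devices to Source Placement

In temperature maximization, every vertex contributes to the objective and every vertex may be chosen as a source. The next lemma shows that devices remain usable under these rules.

Let $\mathcal E$ be a nonempty list of $k$-tuples from a set $X$, with repeated entries allowed. For $S\subseteq X$, each tuple has a membership pattern in $\{0,1\}^k$. Let $\operatorname{val}(S)$ be the average of $F$ over these patterns. Let $\operatorname{hit}(S)$ be the fraction of patterns that are nonzero.

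**Lemma 2.** *Fix an attainable function $F$ and constants $\eta,\eta'>0$. From $X$ and $\mathcal E$, one can construct in polynomial time a network on a set $V\supseteq X$ and a number $Z>0$ such that*

$$\big|U(S)/Z-\operatorname{val}(S\cap X)\big|\le\eta\operatorname{hit}(S\cap X)+\eta'$$

*for every $S\subseteq V$ with $|S|\le|X|$ and every steady state.*

*Proof.* Take a device for $F$ with error less than $\eta/2$. Attach $W$ pendant vertices without dissipation to its output. In every state, they have the output temperature and draw no flux.

Define the *load* as the total temperature of the non-input vertices, divided by $W$. For large $W$, the load differs from $F(a)$ by less than $\eta$ for every Boolean input $a$. By stability, this remains true after a perturbation that makes all coefficients rational and all non-input dissipations positive.

For zero inputs, the only state is now zero, since the balance equation fails at a positive maximum. By stability again, there is $\theta>0$ with two properties:

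- For inputs within $\theta$ of a Boolean vector $a$, the load is within $\eta$ of $F(a)$.
- For inputs within $\theta$ of zero, the load is at most $\eta'/2$.

This device is fixed. Let $n_0\ge W$ be its number of non-input vertices.

For each tuple of $\mathcal E$, attach $N$ copies of the device with that tuple as their inputs. Give each $x\in X$ the dissipation

$$z_x=1+\lceil\theta^{-1}\max\varphi\rceil\sum_yd_{xy}.$$

In any steady state, a vertex of $X$ that is not a source then has temperature less than $\theta$. So the load estimates apply to each copy whose non-input vertices contain no source.

At most $|X|$ copies contain such a source, and each contributes an error of at most $n_0$ to $U$. The vertices of $X$ contribute at most $|X|$. Set $Z=NW|\mathcal E|$ and $N=\lceil2|X|(n_0+1)/\eta'\rceil$. These last two contributions then amount to at most $\eta'Z/2$. ∎

*Proof of (T3) and Theorem 3.* Apply Lemma 2 with $X=\{1,\dots,k\}$, the single tuple $(1,\dots,k)$, and small $\eta,\eta'$. Corollary 1 then gives Theorem 3 after rescaling.

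For (T3), we may assume $R'>0$. The function of Proposition 2, or $a_1a_2/2$ in the irregular case, gives a network with

$$U(X)>R'\sum_{x\in X}U(\{x\}).$$

A submodular $f$ with $U\le f\le R'U$ has $f(\emptyset)=0$. It would therefore satisfy

$$U(X)\le f(X)\le\sum_{x\in X}f(\{x\})\le R'\sum_{x\in X}U(\{x\}),$$

a contradiction. ∎

In the reductions below, the two cases are distinguished by evaluating $\operatorname{val}$ on the set returned by an approximation algorithm. No nonlinear steady state has to be computed.

### 4.2. Hardness from Small-Set Expansion

For a regular graph on a set $X$ of $n$ vertices, let $e(A,B)$ be the probability that a uniform vertex lies in $A$ and a uniform neighbor of it lies in $B$.

**Small-Set Expansion Hypothesis ([16]).** *For every $\zeta>0$, there is $\delta>0$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some set $S$ of size $\delta n$ has $e(S,S)\ge(1-\zeta)\delta$.*
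- *No: every set $S$ of size $\delta n$ has $e(S,S)\le\zeta\delta$.*

*Proof of (A2).* Fix $0<R'<R$ and an attainable $F$ with $F(\mathbf1)>R'\sum_iF(e_i)$. We will choose $\zeta<1$ and $\eta$ small in terms of $F$ and $R'$. Let $\delta$ be given by the hypothesis, and put $\eta'=\eta\delta$ and $K=\delta n$. We may assume $\delta n\ge2$.

For each vertex, let $\mathcal E$ contain all ordered $k$-tuples of its neighbors. This list has polynomial length. Each entry of a random tuple is uniform on $X$, so $\operatorname{hit}(S)\le k\delta$ whenever $|S|\le K$.

In the yes case, a union bound gives

$$\operatorname{val}(S)\ge\delta(1-k\zeta)F(\mathbf1).$$

Consider the no case. First let $Q\subseteq X$ have at least $\delta n$ vertices. A random $\delta n$-subset of $Q$ contains any given pair with probability at least $\frac12(\delta n/|Q|)^2$. Hence

$$e(Q,Q)\le2\zeta\delta\big(|Q|/\delta n\big)^2. \tag{7}$$

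Now let $|S|=\delta n$, and let $p(v)$ be the fraction of neighbors of $v$ that lie in $S$. Then $\mathbb Ep=\delta$. The set $Q=S\cup\{v:p(v)>\zeta^{1/3}\}$ has at most $2\delta n\zeta^{-1/3}$ vertices. By (7),

$$\mathbb Ep^2\le\zeta^{1/3}\delta+e(Q,S)\le9\zeta^{1/3}\delta.$$

This bound also holds for smaller sets, since enlarging $S$ increases $p$.

A random pattern equals $e_i$ with probability at most $\delta$. It has two or more ones with probability at most $k^2\,\mathbb Ep^2$. Thus every $|S|\le K$ satisfies

$$\operatorname{val}(S)\le\delta\Big(\sum_iF(e_i)+9k^2\zeta^{1/3}\Big).$$

Lemma 2 changes either bound by at most $(k+1)\eta\delta$. For small $\zeta$ and $\eta$, the optimal temperatures in the two cases differ by a factor greater than $R'$. Since $R'<R$ was arbitrary, (A2) follows. ∎

### 4.3. Hardness from Vertex Cover

We use a consequence of the PCP theorem due to Petrank [15]. There is a constant $\gamma\in(0,1)$ such that, given a graph and an integer $K$, it is NP-hard to distinguish the following cases.

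- Yes: some $K$ vertices cover all edges.
- No: every $K$ vertices leave at least a fraction $\gamma$ of the edges uncovered.

Let $X$ be the vertex set. For a constant $r$, let $\mathcal E$ list the $2r$ endpoints of every ordered $r$-tuple of edges. In both proofs below, $\eta$ and $\eta'$ in Lemma 2 are chosen last and sufficiently small.

*Proof of (A3).* By Corollary 1, the function

$$F(a)=\frac1{2r}\prod_{j=1}^r\max\{a_{2j-1},a_{2j}\}$$

is attainable. The optimum of $\operatorname{val}$ is $1/(2r)$ in the yes case and at most $(1-\gamma)^r/(2r)$ in the no case. Take $r$ large and apply Lemma 2. ∎

*Proof of (A4).* Let $w(s)=se^{s^2/(2\kappa^2)}$, and let $\Phi_t$ be the flow of $\dot s=-\varphi(s)$ on $[0,1]$. Since $w'=w/\varphi$,

$$w(\Phi_t(s))=e^{-t}w(s).$$

The functions $f_0=\mathrm{id}$ and $f_{j+1}=f_j+\tau_\varepsilon(0-f_j)$ belong to $\mathcal F$, as do the functions $\mathrm{id}-f_j$. By (3), this recursion is Euler's scheme for the flow, with an error of $o(\varepsilon)$ per step. As $\varphi$ is Lipschitz, $f_j\to\Phi_t$ when $\varepsilon=t/j$ and $j\to\infty$. Thus $\Phi_t(p)$ and $p-\Phi_t(p)$ are attainable whenever $p$ is.

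Choose $t$ with $\Phi_t(1)=1/2$. Then

$$\Phi_t(1/2)\le w\big(\Phi_t(1/2)\big)=\frac{w(1/2)^2}{w(1)}=\frac14e^{-1/(4\kappa^2)}.$$

This is at most $\gamma/8$ if $\kappa_0$ is small. Apply $\mathrm{id}-\Phi_t$ to the average of the two inputs of an edge. The result is $0$ for an uncovered edge and lies in $[\frac12-\frac\gamma8,\frac12]$ for a covered edge.

Let $Y$ be the average of these values over the $r$ edges of a tuple, and put $F=\Phi_{t'}(Y)$. As $t'\to\infty$, we have $e^{t'}\Phi_{t'}\to w$ uniformly.

In the yes case, $Y\ge\frac12-\frac\gamma8$ on every tuple. In the no case, $Y$ has mean at most $\frac12-\frac\gamma2$ and variance at most $1/r$. Hence $Y\le\frac12-\frac\gamma4$ outside a fraction $16/(\gamma^2r)$ of the tuples.

For large $r$ and $t'$, the ratio of the no value to the yes value is therefore at most

$$2\,\frac{w(1/2-\gamma/4)}{w(1/2-\gamma/8)}\le2e^{-\gamma/(32\kappa^2)}.$$

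Proposition 1 gives $R\le e^{3/(2\kappa^2)}$. For sufficiently small $\kappa_0$, the ratio is thus less than $R^{-\gamma/50}$. Lemma 2 completes the proof with $c_0=\gamma/50$. ∎

## 5. Conclusion

A single number $R(\varphi)$ gives the exact distance of nonlinear temperature from submodularity on general networks. Under SSEH, it also determines the best approximation ratio up to the factor $e/(e-1)$. If P ≠ NP, a constant ratio is possible precisely for the flux laws that are linear up to a quadratic error. For all of them, the linear greedy algorithm of [9] achieves one.

We have not closed the remaining factor $e/(e-1)$. The lower bounds use general graphs, widely varying conductances and vertex-dependent dissipation, so better ratios may be possible on pixel grids or with uniform dissipation. Discontinuous laws such as total variation, and the coupling between images in cosegmentation, lie outside our results.

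## References

[1] K. A. Baker and A. F. Pixley. Polynomial Interpolation and the Chinese Remainder Theorem for Algebraic Systems. *Math. Z.*, 143:165–174, 1975.

[2] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran. Submodularity in Input Node Selection for Networked Systems. arXiv:1605.09465, 2016.

[3] Z. Gajda. On Stability of Additive Mappings. *Int. J. Math. Math. Sci.*, 14:431–434, 1991.

[4] A. Gionis, E. Terzi, and P. Tsaparas. Opinion Maximization in Social Networks. In *SDM*, 2013.

[5] E. Hopf. The Partial Differential Equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, 3:201–230, 1950.

[6] T. Horel and Y. Singer. Maximization of Approximately Submodular Functions. In *NIPS*, 2016.

[7] D. H. Hyers. On the Stability of the Linear Functional Equation. *PNAS*, 27:222–224, 1941.

[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the Spread of Influence through a Social Network. In *ACM KDD*, 2003.

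[9] G. Kim, E. P. Xing, L. Fei-Fei, and T. Kanade. Distributed Cosegmentation via Submodular Optimization on Anisotropic Diffusion. In *ICCV*, 2011.

[10] J. G. Llorente, J. J. Manfredi, and J.-M. Wu. $p$-Harmonic Measure Is Not Additive on Null Sets. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 4:357–373, 2005.

[11] W. Lu, W. Chen, and L. V. S. Lakshmanan. From Competition to Complementarity: Comparative Influence Diffusion and Maximization. *PVLDB*, 9(2), 2015.

[12] E. Mossel and S. Roch. Submodularity of Influence in Social Networks: From Local to Global. *SIAM J. Comput.*, 39:2176–2188, 2010.

[13] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions. *Math. Prog.*, 14:265–294, 1978.

[14] P. Perona and J. Malik. Scale-Space and Edge Detection Using Anisotropic Diffusion. *IEEE PAMI*, 12:629–639, 1990.

[15] E. Petrank. The Hardness of Approximation: Gap Location. *Comput. Complexity*, 4:133–157, 1994.

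[16] P. Raghavendra and D. Steurer. Graph Expansion and the Unique Games Conjecture. In *STOC*, 2010.

[17] B. Scellier and S. Mishra. A Universal Approximation Theorem for Nonlinear Resistive Networks. arXiv:2312.15063.

[18] G. Schoenebeck and B. Tao. Beyond Worst-Case (In)approximability of Nonsubmodular Influence Maximization. arXiv:1710.02827, 2017.

[19] J. Weickert. *Anisotropic Diffusion in Image Processing*. Teubner, 1998.

[20] Y. Yi, T. Castiglia, and S. Patterson. Shifting Opinions in a Social Network Through Leader Selection. arXiv:1910.13009, 2019.
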